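# The Price of an Unknown Label Metric: Polynomial-Time Generalization with Many Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier with many classes can learn faster if it is told which classes resemble each other. The tree loss of Wang and Izbicki (2022) takes this information from a metric on the labels. We ask what such a metric supplies that the training data cannot.

For well-specified softmax models of bounded norm, with arbitrary features in any dimension, we give a polynomial-time learner that uses no metric and adapts to the geometry of the true parameter vectors. Under the bipartite planted clique conjecture, its rate has the best possible exponent in a wide range. For example, let the $k$ parameter vectors have two-dimensional covering numbers, so that a learner given the metric has error about $n^{-1/2}$ from $n$ examples. Without the metric, this rate is attainable exactly when $n\ge k^{2}$, but in polynomial time exactly when $n\ge k^{3}$. For $k^{9/4}\le n\le k^3$, the optimal polynomial-time rate is $k^{1/2}n^{-2/3}$. These statements hold up to factors $k^{o(1)}$.

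## 1 Introduction

A linear softmax classifier trained by stochastic gradient descent (SGD) on $n$ examples from $k$ classes has excess cross entropy $O(\sqrt{k/n})$, whatever the feature dimension. Wang and Izbicki (2022) proposed to improve this rate with a label metric that predicts the distances between the true parameter vectors. Their tree loss makes classes that are close in the metric share parameters. The metric must come from outside the training set, and their experiments borrow it from word embeddings.

This paper determines how much is lost when the structure is present but the metric is withheld. We measure structure by an effective number of classes $\Gamma\in[1,k]$, defined through covering numbers of the true parameter vectors. The best worst-case errors are as follows.

| Learner | Error, up to $k^{o(1)}$ |
|---|---|
| given the metric | $\sqrt{\Gamma/n}$ |
| no metric, unlimited time | $\sqrt{\Gamma/n}+k/n$ |
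| no metric, polynomial time | $\sqrt{\Gamma/n}+\min(\Gamma,\sqrt k)^{1/3}\,k^{1/2}n^{-2/3}$ |

The first two rows are benchmarks that follow from standard tools. The third is our main result. Its upper bound is unconditional. Its lower bound applies to every polynomial-time learner and assumes the bipartite planted clique conjecture.

We prove the third row when $\Gamma\ge\sqrt k$ or $\Gamma n\ge k^{9/4}$. In the remaining range our bounds do not meet. For every $\Gamma$, however, they locate the sample size at which the metric stops helping. It is $k^2/\Gamma$ with unlimited time and $\min(k^3/\Gamma,\,k^4/\Gamma^3)$ with polynomial time. Between these two sizes, the benefit of a label metric is purely computational.

Section 2 reviews earlier work, and Section 3 fixes the setting. Section 4 describes the learner. Section 5 states the guarantees, which are proved in the Appendix.

## 2 Related Work

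On the statistical side, many methods use a given label structure. Writing class vectors as sums along a tree goes back at least to Dekel et al. (2004), and other losses use similarities or hierarchies directly (Kobs et al., 2020; Chan et al., 2026). Hierarchies have also been learned from data (Bengio et al., 2010; Jernite et al., 2017; Helm et al., 2021). To our knowledge, this literature does not determine when a learner without the structure can match one that has it.

On the computational side, the closest results concern clustering. Projecting onto principal components and then comparing distances is the method of Vempala and Wang (2004). Kong et al. (2020) adapted it to separated mixtures of linear regressions with isotropic sub-Gaussian features, using products of independent estimates. We borrow both ideas, together with neighborhood smoothing (Zhang et al., 2017).

For isotropic Gaussian mixtures, Even et al. (2025) give the separation this method needs and prove matching low-degree lower bounds in high dimension. Our Lemma 3 is an estimation counterpart of their upper bound that assumes no separation. The range we leave open corresponds to moderate dimension, where the optimal polynomial-time separation is the subject of a conjecture of Carpentier and Verzelen (2026).

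These results do not apply directly here, because the softmax is nonlinear, the features have no moment or conditioning guarantees, and the classes have structure at many scales. Our main technical step is a distribution-free reduction from softmax learning to matrix denoising. It uses least-squares density ratio estimation (Kanamori et al., 2009), linearization by a kernel (Shalev-Shwartz et al., 2011), and Lepski's method in its interval form (Goldenshluger and Nemirovski, 1997). Our hardness proof uses the rejection kernels of Brennan et al. (2018). It also hides one hard instance among self-generated copies, a device familiar from hardness amplification.

## 3 Problem Setting

There are $k\ge2$ classes and $n\ge k$ independent examples $(x,y)\sim D$ with $x\in\mathbb R^d$. A matrix $W$ with rows $w_1,\dots,w_k$ defines
$$p_W(y|x)=\frac{\exp\langle w_y,x\rangle}{\sum_j\exp\langle w_j,x\rangle}.$$
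A learner may output any conditional distribution $\hat p$. Its loss is $L_D(\hat p)=\mathbb E[-\log\hat p(y|x)]$, and we write $L_D(W)$ for $L_D(p_W)$. Its *error* against a target $W^*$ is $\mathbb E L_D(\hat p)-L_D(W^*)$. It is *efficient* if training and evaluating $\hat p$ take randomized time polynomial in $n,k,d$.

Fix a known bound $B\ge1$ on the row norms of $W^*$. For a pseudometric $\mu$ on $[k]$, let $N_\mu(t)$ be the least number of sets of diameter at most $t$ that cover $[k]$. Define
$$\Gamma(\mu)=\sup_{0<t\le2B}\Big(\frac t{2B}\Big)^2N_\mu(t)\in[1,k].$$
We write $\Gamma(W)$ when $\mu(i,j)=\|w_i-w_j\|$. A label metric $\mu$ is *valid* if $\|w^*_i-w^*_j\|\le\mu(i,j)\le2B$. In that case $\Gamma(W^*)\le\Gamma(\mu)$.

Wang and Izbicki assume that the row distances are within a factor $\lambda$ of a metric of doubling dimension $c$. The rows then have covering numbers at most $\min\{k,(8\lambda^2B/t)^c\}$, so
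$$\Gamma(W^*)\le16\lambda^4k^{\max(0,\,1-2/c)}.$$

For a matrix $M$ with $k$ rows, $\|M\|$ is the operator norm and $\|M\|_k^2=\|M\|_F^2/k$. We write $a\lesssim b$ for $a\le e^{CB}\log^C(en)\,b$, where $C$ is an absolute constant.

## 4 Learning Without the Metric

The learner fits a rough model, uses it to make the problem linear, and then averages over classes that the data show to be similar. We describe it using $O(\log n)$ independent *batches* of $n$ examples each. Splitting one sample into batches changes only logarithmic factors.

### 4.1 The Pilot

Let $\phi$ be the feature map of the kernel $\exp(B\langle x,x'\rangle-B)$. For each class $y\ne1$, we estimate the ratio $g_y(x)=p_{W^*}(y|x)/p_{W^*}(1|x)$.

A *run* with step size $\eta$ draws $T$ uniformly from $\{0,\dots,n-1\}$, starts at $\alpha_0=0$, and iterates over one batch:
$$\alpha_t=\alpha_{t-1}+\eta\Big(\mathbf 1\{y_t=y\}-\mathbf 1\{y_t=1\}\langle\alpha_{t-1},\phi(x_t)\rangle\Big)\phi(x_t).\tag{1}$$
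It returns the function $x\mapsto\langle\alpha_T,\phi(x)\rangle$.

The step size is chosen separately at each query point $x$. Let $I_0=[e^{-2B},e^{2B}]$. For $1\le j\le J=\lceil\log_2n\rceil$, take the median at $x$ of $\lceil8\log n\rceil$ independent runs with $\eta=4^{-j}$. Let $I_j$ be the interval of radius $h_j=5e^{2B}2^{-j}$ around this median. Let $\tilde g_y(x)$ be the midpoint of the last nonempty set among $I_0,\ I_0\cap I_1,\ I_0\cap I_1\cap I_2,\dots$

With $\tilde g_1=1$, the *pilot* is $\tilde p(y|x)=\tilde g_y(x)/\sum_j\tilde g_j(x)$.

### 4.2 The Linearized Problem

Let $\Pi=I-\mathbf 1\mathbf 1^T/k$. We replace each label by the vector
$$z=\Pi\Big(\log\big(k\tilde p(\cdot|x)\big)+\frac{e_y}{\tilde p(y|x)}\Big)\in\mathbb R^k.$$

Next we divide the features into *bands*. Let $\hat\Sigma$ be the empirical version of $\Sigma=\mathbb E xx^T$ on a new batch, and let $\tau=\max(n^{-1/2},k/n)$. For $m=2,4,8,\dots$ with $m\le2/\tau$, let $P_m$ project onto the eigenvectors of $\hat\Sigma$ with eigenvalues in $(1/m,2/m]$. Put $P=\sum_mP_m$ and $\tilde x=\hat\Sigma^{-1/2}Px$.

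With the pilot and $\hat\Sigma$ fixed, our targets are
$$\Theta=\mathbb E[z\tilde x^T],\qquad\Theta_m=\Theta P_m.$$
Six new batches give independent empirical means $\Theta_m^{(1)},\dots,\Theta_m^{(6)}$. Within a band, we denote their rows by $\theta_y^{(i)}$ and work in the range of $P_m$.

### 4.3 Learned Neighborhoods

Each band is processed in four steps.

1. For $1\le b\le\operatorname{rank}P_m$, let $V_b$ project onto the top $b$ eigenvectors of the symmetric part of $\Theta_m^{(1)T}\Theta_m^{(2)}$.
2. Estimate squared distances by $\hat\mu_b(y,y')=\langle\theta^{(3)}_y-\theta^{(3)}_{y'},\,V_b(\theta^{(4)}_y-\theta^{(4)}_{y'})\rangle$.
3. For each $y$, $b$ and $s\in[k]$, average $V_b\theta^{(5)}_{y'}$ over the $s$ classes $y'$ with the smallest $\hat\mu_b(y,y')$. These averages and the zero vector are the *candidates* for $y$.
4. Let row $y$ of $\hat\Theta_m$ be the candidate nearest to $\theta^{(6)}_y$.

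Finally, put $\hat\Theta=\sum_m\hat\Theta_m$. Output a matrix $\hat W$ that minimizes $\|W\hat\Sigma^{1/2}-\hat\Theta\|_F$ over matrices with row norms at most $2B$.

### 4.4 Intuition

The bands play the role of the levels of a label tree. In band $m$, squared distances between classes shrink by a factor of $m$, and estimating one shared vector costs $m/n$. To reach error $\varepsilon$, it suffices to form $N\approx\Gamma/(m\varepsilon)$ groups of classes. Every band then costs $\Gamma/(\varepsilon n)$, which gives $\varepsilon=\sqrt{\Gamma/n}$ if the groups are known.

Finding the groups costs more. Each class has about $n/k$ examples, so direct comparison resolves squared distances only down to $k\sqrt m/n$. Principal components improve on this when $N<\sqrt k$. The hardest case therefore has about $\sqrt k$ groups of $\sqrt k$ classes, which is the scale at which planted cliques become hard to find.

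### 4.5 Implementation Notes

The iterates in (1) are stored in kernel form. The other steps require eigendecompositions, sorting, and least squares over a ball. The learner is therefore efficient, with the usual conventions on real arithmetic. It needs $B$ but not $\Gamma$, and its output is an ordinary softmax layer. We have not evaluated it experimentally.

## 5 Theoretical Results

All results use the following normalization. A general bound on the feature norms can be absorbed into $B$.

**Assumption 1.** Almost surely $\|x\|\le1$, and $\|w_y^*\|\le B$ for all $y$.

The efficient learner also needs the model to be correct.

**Assumption 2.** The conditional law of $y$ given $x$ is $p_{W^*}(\cdot|x)$.

Let $\mathcal D(k,\Gamma)$ be the set of distributions, in any dimension, that satisfy both assumptions with $\Gamma(W^*)\le\Gamma$. We start with the benchmarks.

**Proposition 1.** *Under Assumption 1:*

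*(a) Given a valid metric $\mu$, one can efficiently build a tree on which SGD with the tree loss has error at most $4B\log_2k\sqrt{\Gamma(\mu)/n}$.*

*(b) Some learner with no metric has error at most $6B\log_2k\sqrt{\Gamma(W^*)/n}+k\log k/n$.*

*(c) For $1\le\Gamma\le k$, every learner has worst-case error $\Omega(\sqrt{\Gamma/n}+k/n)$ on $\mathcal D(k,\Gamma)$. The bound $\Omega(\sqrt{\Gamma/n})$ holds even if it is given a valid metric with $\Gamma(\mu)\le\Gamma$.*

The learner in (b) enumerates all trees. We now turn to the efficient learner of Section 4, under Assumptions 1 and 2. Linearization leaves a quadratic remainder, so we need to control the fourth moment of the pilot's error.

**Lemma 1.** *Let $s_y(x)=\log\big(p_{W^*}(y|x)/\tilde p(y|x)\big)$. For every $y$, we have $\mathbb E\,s_y(x)^4\lesssim k/n$, where the expectation is over the pilot and a new $x$.*

**Lemma 2.** *With probability at least $1-1/n$, $\|\hat\Sigma-\Sigma\|\lesssim\tau$. Condition on such a $\hat\Sigma$ and on the pilot. Then*
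$$\Theta=\Pi W^*\hat\Sigma^{1/2}P+\Delta,\qquad\|\Delta\|_k^2\lesssim\tau+\frac1k\sum_y\mathbb E_xs_y(x)^4.$$
*Moreover, let $E=\Theta_m^{(i)}-\Theta_m$ and $\sigma=\sqrt{k/n}$. For any fixed orthogonal projections $U,V$, with probability at least $1-n^{-10}$,*
$$\|UEV\|\lesssim\sigma\sqrt{\operatorname{rank}U+\operatorname{rank}V}.\tag{2}$$

Let $q_N(M)$ be the minimum of $\|M-M'\|_k^2$ over matrices $M'$ with at most $N$ distinct rows.

**Lemma 3.** *Under the conditioning of Lemma 2, with probability $1-O(1/n)$, every band satisfies $\|\hat\Theta_m-\Theta_m\|_k^2\lesssim\|\Theta_m\|_k^2+k/n$ and, for all $N\ge1$,*
$$\|\hat\Theta_m-\Theta_m\|_k^2\lesssim q_N(\Theta_m)+\frac{Nm}n+\frac1n\min\Big\{k\sqrt m,\ N\sqrt{km}+k\sqrt N\Big\}.\tag{3}$$

Summing over the bands gives the upper bound.

**Theorem 1.** *Under Assumptions 1 and 2, with $\Gamma=\Gamma(W^*)$, the learner of Section 4 satisfies*
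$$\mathbb EL_D(\hat W)-L_D(W^*)\lesssim\sqrt{\frac\Gamma n}+\min\Big\{\Big(\frac kn\Big)^{2/3},\ \frac{\Gamma^{1/3}k^{1/2}}{n^{2/3}}+\Gamma^{1/5}\Big(\frac kn\Big)^{4/5}\Big\}.\tag{4}$$

The lower bound uses the following consequence of the bipartite planted clique conjecture (Brennan and Bresler, 2020, Conjecture 2.3).

**Assumption 3.** Let $m=M^{a+o(1)}$, $K=M^{b+o(1)}$ and $K'=M^{b'+o(1)}$, where $0<a<1$, $0<b<1/2$ and $0<b'<a/2$. No randomized polynomial-time test distinguishes the following with error tending to zero: a uniformly random $M\times m$ binary matrix, and such a matrix with a uniformly random $K\times K'$ submatrix set to one.

**Theorem 2.** *Fix $0\le\gamma\le1/2$, $\nu$ with $3/2<\gamma+\nu<3$, and $\delta>0$. Let $\Gamma=k^\gamma$ and $n=\lfloor k^\nu\rfloor$. Under Assumption 3, no efficient learner has error at most*
$$k^{-\delta}\,\Gamma^{1/3}k^{1/2}n^{-2/3}$$
*throughout $\mathcal D(k,\Gamma)$ for all large $k$.*

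The main result combines these bounds. We call a rate *optimal* if it is attained up to a factor $k^{o(1)}$ and cannot be improved by any fixed power of $k$.

**Corollary 1.** *Fix $B\ge1$, $0\le\gamma\le1$ and $\nu>1$. Let $\Gamma=k^\gamma$ and $n=\lfloor k^\nu\rfloor$, and suppose Assumption 3 holds.*

*(a) If $\gamma\ge1/2$ or $\gamma+\nu\ge9/4$, the optimal rate of efficient learners on $\mathcal D(k,\Gamma)$ is*
$$\sqrt{\Gamma/n}+\min(\Gamma,\sqrt k)^{1/3}k^{1/2}n^{-2/3}.$$

*(b) Without a metric, the rate $k^{o(1)}\sqrt{\Gamma/n}$ is attainable if and only if $\nu\ge2-\gamma$. It is efficiently attainable if and only if $\nu\ge\min(3-\gamma,\,4-3\gamma)$.*

## 6 Conclusion

A label metric has three regimes of usefulness. With few examples, it carries information that the data lack. With more, the data contain enough information, but extracting it is as hard as detecting a planted biclique. With still more, an efficient learner does as well without it.

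Two questions remain open. One is the exact polynomial-time rate when $\Gamma<\sqrt k$ and $\Gamma n<k^{9/4}$. The other is whether Theorem 1 extends to misspecified models or to large logits. It hides a factor $e^{O(B)}$, which is $k^{o(1)}$ only when $B=o(\log k)$. Proposition 1(a) and (b) have neither restriction.

## A Theoretical Results (Supplement)

### A.1 Background

Besides scalar concentration inequalities, we use four standard facts.

**Online gradient descent** (Shalev-Shwartz and Ben-David, 2014). Suppose $n$ convex losses have gradients of norm at most $G$. Gradient descent from zero with step $R/(G\sqrt n)$ has regret at most $RG\sqrt n$ against every point of norm at most $R$.

**Bayesian mixtures** (Cesa-Bianchi and Lugosi, 2006). The uniform Bayesian mixture of $H$ sequential predictors has cumulative log loss within $\log H$ of the best. For both methods, on i.i.d. data, averaging over time gives error at most the regret divided by $n$.

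**Matrix Bernstein** (Tropp, 2012). Let $X$ be a random $a\times b$ matrix with $\|X\|\le R$ and $\|\mathbb EXX^T\|,\|\mathbb EX^TX\|\le v$. Put $l=\log((a+b)/\delta)$. With probability at least $1-\delta$, the mean of $n$ independent copies is within $O(\sqrt{vl/n}+Rl/n)$ of $\mathbb EX$ in operator norm.

**Assouad's lemma** (Tsybakov, 2009). Index distributions by $\omega\in\{\pm1\}^I$. Suppose that flipping one sign gives KL divergence at most $1/(2n)$. Suppose also that the loss is at least $\sum_i\ell_i(\hat p,\omega_i)$, where $\ell_i\ge0$ and $\ell_i(\hat p,1)+\ell_i(\hat p,-1)\ge\kappa$. Then the worst-case expected loss from $n$ samples is at least $|I|\kappa/4$.

Under Assumption 2, with $p=p_{W^*}$, we also have
$$L_D(\hat p)-L_D(W^*)=\mathbb E_x\mathrm{KL}(p\,\|\,\hat p)\ge\mathbb E_x\sum_y\Big(\sqrt{p(y|x)}-\sqrt{\hat p(y|x)}\Big)^2.\tag{5}$$

### A.2 The Benchmarks

*Proof of Proposition 1.* (a) Write $\Gamma=\Gamma(\mu)$. Order the classes so that each class $i$ is farthest from $\{1,\dots,i-1\}$ among those remaining, and call this distance $r_i$. The first $i$ classes are pairwise at least $r_i$ apart, so $r_i^2\le4B^2\Gamma/i$.

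Let the parent of $i\ge2$ be its nearest class in $\{1,\dots,\lfloor i/2\rfloor\}$. This edge has squared length at most $r_{\lfloor i/2\rfloor+1}^2\le8B^2\Gamma/i$. The tree has depth at most $\log_2k$.

The tree loss is the cross entropy in the coordinates $u_i=w_i-w_{\mathrm{parent}(i)}$. We may fix $w_1=0$, since a common shift of the rows does not change $p_W$. The target has $\sum_i\|u_i^*\|^2\le8B^2\Gamma\log_2k$.

Let $a_y$ be the indicator of the edges between $y$ and the root. The gradient is $(\sum_jp_W(j|x)a_j-a_y)x^T$, which has norm at most $\sqrt{2\log_2k}$. (Lemma 1 of Wang and Izbicki omits this dependence on depth, so we do not use it.) Online gradient descent gives (a).

(b) Run online gradient descent on each of the $k^{k-1}$ rooted trees, with the step size from (a) for each $\Gamma\in[k]$. Take the Bayesian mixture of these $k^k$ predictors. One of them uses the tree built from the true distances and the value $\lceil\Gamma(W^*)\rceil\le2\Gamma(W^*)$. This proves (b).

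(c) Take integers $q\le k/2$ and $m$ with $qm^2\le n$. Form $2q$ disjoint groups $G_i^\pm$ of $h=\lfloor k/2q\rfloor$ classes each. Let $x$ be uniform on $e_1,\dots,e_m$. For $\omega\in\{\pm1\}^{q\times m}$, put $W_{ya}=\pm\beta\omega_{ia}$ when $y\in G_i^\pm$, and set the other rows to zero. Here $\beta^2=c_0qm/n$ for a small constant $c_0\le1/4$, so the rows have norm at most $1/2$.

The softmax normalizer does not depend on $\omega$. Flipping $\omega_{ia}$ therefore changes only $2h$ atoms, each of mass $\Theta(1/km)$, by factors $e^{\pm2\beta}$. The resulting KL divergence and squared Hellinger distance are both $\Theta(\beta^2/qm)$. Different signs affect disjoint atoms, so (5) and Assouad's lemma give error $\Omega(qm/n)$.

First take $q=\min(\lfloor\Gamma\rfloor,\lfloor k/2\rfloor)$ and $m=\lfloor\sqrt{n/q}\rfloor$, which gives $\Omega(\sqrt{\Gamma/n})$. Treat the leftover classes as one more group. The pseudometric equal to zero within groups and one between groups is valid for every $\omega$, and it has $\Gamma(\mu)\le\max\{1,(2q+1)/4\}\le\Gamma$.

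Next take $q=\lfloor k/2\rfloor$ and $m=1$, which gives $\Omega(k/n)$. The rows now take at most three values, so $\Gamma(W)=1$. ∎

### A.3 Linearizing the Softmax

*Proof of Lemma 1.* Fix $y\ne1$. Write $u=w_y^*-w_1^*$ and $g(x)=g_y(x)=e^{\langle u,x\rangle}\in I_0$. We may take
$$\phi(x)=e^{-B/2}\bigoplus_{i\ge0}\sqrt{B^i/i!}\;x^{\otimes i},\qquad\alpha^*=e^{B/2}\bigoplus_{i\ge0}\frac{u^{\otimes i}}{\sqrt{B^ii!}}.$$
Then $\|\phi(x)\|\le1$, $g(x)=\langle\alpha^*,\phi(x)\rangle$ and $\|\alpha^*\|^2\le e^{5B}$.

*One run.* Define
$$H_t=\mathbf 1\{y_t=1\}\phi(x_t)\phi(x_t)^T,\qquad H=\mathbb EH_t,\qquad M_t=I-\eta H_t,$$
$$\xi_t=\big(\mathbf 1\{y_t=y\}-\mathbf 1\{y_t=1\}g(x_t)\big)\phi(x_t).$$
Since $p(y|x)=g(x)p(1|x)$, we have $\mathbb E\xi_t=0$. For fixed $v$,
$$\mathbb E\langle v,\xi_t\rangle^2\le2e^{4B}v^THv,\qquad\mathbb E\|M_tv\|^2\le\|v\|^2-\eta\,v^THv.\tag{6}$$
The first inequality uses $g+g^2\le2e^{4B}$. The second uses $H_t^2\preceq H_t$ and $\eta\le1$. Unrolling (1) gives
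$$\alpha_T-\alpha^*=-a_T+\eta\sum_{t\le T}M_T\cdots M_{t+1}\xi_t,\qquad a_T=M_T\cdots M_1\alpha^*.$$

For the first term, telescoping (6) gives $\eta\sum_{t<n}\mathbb E\,a_t^THa_t\le e^{5B}$. Also $H\succeq e^{-2B}k^{-1}\mathbb E\phi(x)\phi(x)^T$. Hence $b(x)=\mathbb E\langle a_T,\phi(x)\rangle^2$, where the expectation includes the uniform $T$, satisfies
$$\mathbb E_xb(x)\le e^{7B}\frac k{\eta n}.\tag{7}$$

For the second term, fix $x$ and $T$, and put $v_t=M_{t+1}\cdots M_T\phi(x)$. This vector depends only on examples after time $t$. Conditioning on those examples shows that $\langle v_t,\xi_t\rangle$ is centered and uncorrelated with all later terms. Since $v_{t-1}=M_tv_t$, telescoping (6) backwards gives $\eta\sum_t\mathbb E\,v_t^THv_t\le1$. Therefore $\mathbb E(\eta\sum_t\langle v_t,\xi_t\rangle)^2\le2e^{4B}\eta$.

One run thus has mean squared error at most $2b(x)+4e^{4B}\eta$ at $x$.

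*Medians.* Let $\eta=4^{-j}$. If $b(x)\le\eta$, one run misses $g(x)$ by more than $h_j$ with probability at most $6/25$. By Hoeffding's inequality, the median does so with probability at most $1/n$. Applying Markov's inequality to (7), we get
$$\Pr\big(g(x)\notin I_j\big)\le e^{7B}16^jk/n+1/n.$$

*Intervals.* Suppose $j$ is the first index with $g(x)\notin I_j$. Then $g(x)$ and $\tilde g_y(x)$ both lie in $I_{j-1}$, so they differ by at most $2h_{j-1}$. If there is no such index, they differ by at most $2h_J$. Consequently
$$\mathbb E|\tilde g_y-g_y|^4\lesssim\sum_{j\le J}16^{-j}\cdot16^j\frac kn+16^{-J}\lesssim\frac kn.$$
All $g_j$ and $\tilde g_j$ lie in $I_0$, so $|s_y|\lesssim|\tilde g_y-g_y|+k^{-1}\sum_j|\tilde g_j-g_j|$. Jensen's inequality completes the proof. ∎

*Proof of Lemma 2.* We have $\mathbb E\|\hat\Sigma-\Sigma\|_F\le n^{-1/2}$, and McDiarmid's inequality gives the first claim. The retained eigenvalues of $\hat\Sigma$ exceed $\tau/2$, and $\operatorname{tr}\hat\Sigma\le1$. Hence
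$$\|\mathbb E\tilde x\tilde x^T\|\lesssim1,\qquad\|P_m\tilde x\|^2\le m,\qquad\operatorname{rank}P_m\le m.\tag{8}$$

Let $r_y=e^{s_y}-1-s_y$. Since $k\tilde p\in[e^{-4B},e^{4B}]$, we have $|s_y|\le6B$ and $|r_y|\lesssim s_y^2$. Because $\Pi$ removes constants,
$$\mathbb E[z\mid x]=\Pi\big(\log(kp)-s+e^s\big)=\Pi W^*x+\Pi r(x).$$
Thus
$$\Delta=\Pi W^*(\Sigma-\hat\Sigma)P\hat\Sigma^{-1/2}+\Pi\,\mathbb E[r\tilde x^T].$$
The first term has squared $\|\cdot\|_k$ norm $\lesssim\tau^2/\tau$. For the second, Cauchy–Schwarz gives $\|\mathbb E\,r_y\tilde x\|^2\le\|\mathbb E\tilde x\tilde x^T\|\,\mathbb Er_y^2\lesssim\mathbb E_xs_y^4$. This proves the bound on $\Delta$.

The bounds on $\tilde p$ also give $\|z\|\lesssim k$ and $\|\mathbb E[zz^T\mid x]\|\lesssim k$. Indeed, $\|\log(k\tilde p)\|^2\lesssim k$, and $e_y/\tilde p(y|x)$ has conditional second moment $\operatorname{diag}(p/\tilde p^2)$.

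Let $X=Uz\tilde x^TP_mV$. By (8),
$$\|X\|\lesssim k\sqrt m,\qquad\|\mathbb EXX^T\|\lesssim k\operatorname{rank}V,\qquad\|\mathbb EX^TX\|\lesssim k\operatorname{rank}U.$$
The matrix $X$ acts between fixed spaces of dimensions at most $m$ and $k$. Since $km\le2k/\tau\le2n$, we have $k\sqrt m/n\le\sqrt2\sigma$. Matrix Bernstein now gives (2). ∎

### A.4 Bounding the Efficient Learner

We first record how products of independent estimates behave.

**Lemma 4.** *Let $F$ be a fixed $p\times q$ matrix, and let $E_1,E_2$ be independent matrices of that shape satisfying (2). There is $\delta\lesssim\sigma^2\sqrt{q(p+q)}$ such that, with probability $1-O(n^{-10})$, every unit vector $v$ satisfies*
$$\tfrac12\|Fv\|^2-\delta\le\langle(F+E_1)v,(F+E_2)v\rangle\le\tfrac32\|Fv\|^2+\delta.$$

*Proof.* Let $U_0$ and $U_1$ project onto the column spaces of $F$ and $E_1$. Both have rank at most $q$. We have
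$$|\langle Fv,E_iv\rangle|\le\tfrac14\|Fv\|^2+\|U_0E_i\|^2,\qquad\|U_0E_i\|^2\lesssim\sigma^2q.$$
Apply (2) to $E_1$, and then to $E_2$ conditionally on $E_1$. This gives
$$|\langle E_1v,E_2v\rangle|\le\|E_1\|\,\|U_1E_2\|\lesssim\sigma^2\sqrt{(p+q)q}.$$
Expanding the inner product proves the claim. ∎

*Proof of Lemma 3.* Each use of (2) below conditions on the batches from earlier steps. There are $O(n^5)$ uses in all, so a union bound covers them. Fix a band, let $\theta_y$ be the rows of $\Theta_m$, and write $q_N=q_N(\Theta_m)$. We consider two choices, $b=\operatorname{rank}P_m$ and $b=\min(2N,\operatorname{rank}P_m)$.

*Step 1.* If $b=\operatorname{rank}P_m$, projection loses nothing. Otherwise $b=2N$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Theta_m^T\Theta_m$. Lemma 4 and the min-max principle give
$$\|\Theta_m(I-V_b)\|^2\le3\lambda_{2N+1}+4\delta,\qquad\delta\lesssim\sigma^2\sqrt{m(k+m)}.$$
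A matrix with $N$ distinct rows has rank at most $N$, so $N\lambda_{2N+1}\le\sum_{i>N}\lambda_i\le kq_N$. Bound the first $N$ singular values of $\Theta_m(I-V_b)$ by its operator norm, and the others by those of $\Theta_m$. This yields
$$\|\Theta_m(I-V_b)\|_k^2\le4q_N+\frac{4N\delta}k\lesssim q_N+\frac{N\sqrt{km}+Nm}n.\tag{9}$$

*Step 2.* Property (2) is preserved by transposition and by restriction to fixed subspaces. We can therefore apply Lemma 4 to the $b\times1$ matrix $V_b(\theta_y-\theta_{y'})/\sqrt2$. For some $\delta_b\lesssim\sigma^2\sqrt b$ and all $y,y'$,
$$\tfrac12\|V_b(\theta_y-\theta_{y'})\|^2-\delta_b\le\hat\mu_b(y,y')\le\tfrac32\|V_b(\theta_y-\theta_{y'})\|^2+\delta_b.\tag{10}$$

*Step 3.* Take a partition into at most $N$ clusters that attains $q_N$. Suppose $y$ lies in a cluster $C$ with mean $\bar\theta_C$ and mean squared radius $\rho_C^2$. At least $s(y)=\lceil|C|/2\rceil$ members of $C$ are within squared distance $2\rho_C^2$ of $\bar\theta_C$. They are then within squared distance
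$$R_y=2\|\theta_y-\bar\theta_C\|^2+4\rho_C^2$$
of $\theta_y$. By (10), each of the $s(y)$ selected neighbors of $y$ satisfies $\|V_b(\theta_y-\theta_{y'})\|^2\le3R_y+4\delta_b$.

Apply (2) with $U$ projecting onto the indicator of this neighborhood. The noise in the neighborhood average has squared norm $\lesssim\sigma^2m/s(y)$. So $y$ has a candidate $c_y$ with
$$\|c_y-\theta_y\|^2\lesssim\|(I-V_b)\theta_y\|^2+R_y+\sigma^2\sqrt b+\sigma^2m/s(y).\tag{11}$$
Note that $\sum_yR_y=6kq_N$ and $\sum_y1/s(y)\le2N$.

*Step 4.* Let $e=\theta_y^{(6)}-\theta_y$. By (2), $|\langle e,c-c'\rangle|\lesssim\sigma\|c-c'\|$ for all candidates $c,c'$. For every candidate $c$, the chosen candidate $\hat c$ satisfies
$$\|\hat c-\theta_y\|^2\le\|c-\theta_y\|^2+2\langle e,\hat c-c\rangle.$$
It follows that $\|\hat c-\theta_y\|^2\lesssim\|c-\theta_y\|^2+\sigma^2$.

Taking $c=0$ gives the first claim. Taking $c=c_y$, averaging (11) over $y$, and using (9) gives (3), with one entry of the minimum for each choice of $b$. ∎

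*Proof of Theorem 1.* If splitting the sample leaves fewer than $k$ examples per batch, output zero. The error is then at most $2B$, which satisfies (4). Otherwise we may let $n$ denote the batch size.

The output has row norms at most $2B$, so the failure events in Lemmas 2 and 3 contribute $O(B/n)$. Assume they do not occur. Let $\varepsilon\ge\tau$ be the right side of (4), and put $W^\circ=\Pi W^*$. This matrix has row norms at most $2B$ and defines the same model as $W^*$.

Covering the rows at scale $2B\sqrt{\Gamma/N}$, or with one set if $N<\Gamma$, shows that $q_N(W^\circ)\le4B^2\Gamma/N$. Since $\|\hat\Sigma^{1/2}P_m\|^2\le2/m$, Lemma 2 gives
$$\|\Theta_m\|_k^2\lesssim\frac1m+\|\Delta\|_k^2,\qquad q_N(\Theta_m)\lesssim\frac\Gamma{Nm}+\|\Delta\|_k^2.$$

We claim that every band has error $\lesssim\varepsilon+\|\Delta\|_k^2$. If $m>1/\varepsilon$, this follows from the first bound of Lemma 3.

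If $m\le1/\varepsilon$, take $N=\lceil\Gamma/(m\varepsilon)\rceil\le2\Gamma/(m\varepsilon)$. Then $\Gamma/(Nm)\le\varepsilon$ and $Nm/n\le2\Gamma/(\varepsilon n)\le2\varepsilon$. The claim follows from (3) whenever $k\sqrt m/n\le\varepsilon$, which always holds if $\varepsilon\ge(k/n)^{2/3}$.

In the remaining case, the minimum in (4) is its second entry, and $m^{-1/2}<k/(n\varepsilon)$. Then
$$\frac{N\sqrt{km}}n\le\frac{2\Gamma k^{3/2}}{n^2\varepsilon^2}\le2\varepsilon,\qquad\frac{k\sqrt N}n\le\frac{\sqrt{2\Gamma}\,k^2}{n^2\varepsilon^{3/2}}\le2\varepsilon.$$
This proves the claim.

There are $O(\log n)$ bands, and the discarded eigenvalues of $\hat\Sigma$ are at most $\tau$. Hence $\|\hat\Theta-W^\circ\hat\Sigma^{1/2}\|_k^2\lesssim\varepsilon+\|\Delta\|_k^2$. Since $W^\circ$ is feasible in the final least squares problem, the same bound holds for $\|(\hat W-W^\circ)\hat\Sigma^{1/2}\|_k^2$. Replacing $\hat\Sigma$ by $\Sigma$ adds a term $\lesssim\tau$.

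The KL divergence between two softmax distributions is a Bregman divergence of log-sum-exp. On $[-2B,2B]^k$, the Hessian of this function is at most $e^{4B}I/k$. Therefore
$$L_D(\hat W)-L_D(W^*)\le\tfrac12e^{4B}\|(\hat W-W^\circ)\Sigma^{1/2}\|_k^2\lesssim\varepsilon+\|\Delta\|_k^2.$$
By Lemmas 1 and 2, the last term contributes $\lesssim\tau$ in expectation. ∎

### A.5 The Computational Lower Bound

*Proof of Theorem 2.* We turn a learner with the stated error into a test that contradicts Assumption 3.

*Parameters.* Let $k=2M$, fix a small $\zeta\in(0,\delta/2)$, and put
$$m=\Big\lfloor\frac{(\Gamma n)^{2/3}}k\Big\rfloor,\qquad K=\lfloor k^{1/2-\zeta}\rfloor,\qquad K'=\lfloor m^{1/2}k^{-\zeta}\rfloor,$$
$$r=1+\lfloor M/K\rfloor,\qquad T=\frac{2n}{km},\qquad\beta^2=\frac{k^{-\zeta}}T.$$
The exponent of $m$ in $k$ lies in $(0,1)$, and that of $T$ is $(\nu-2\gamma)/3>0$. For small $\zeta$, the parameters $M,m,K,K'$ satisfy Assumption 3. Direct substitution gives $k/2\le rK\le k$ and
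$$\beta^2K'r=\Theta(k^{-\zeta}\Gamma),\qquad\frac{\beta^2K'}m=\Theta\big(k^{-2\zeta}\Gamma^{1/3}k^{1/2}n^{-2/3}\big).\tag{12}$$

*Padding.* Given the $M\times m$ input, append $M$ rows of uniform bits. In the new rows, plant $r-1$ all-one blocks of size $K\times K'$, with disjoint row sets and independent uniform column sets. Permute all $k$ rows uniformly.

If the input contains a planted block, the padded matrix contains $r$ exchangeable blocks. Let $A$ be the indicator matrix of their union. Given the blocks, all other entries are independent uniform bits.

*From bits to counts.* Let $Q_0=\mathrm{Poisson}(T)$ and $Q_1=\mathrm{Poisson}((1+\beta)T)$. Then $Q_1(j)/Q_0(j)\le e^{\beta(j-T)}$. Let $Q_1'$ be $Q_1$ conditioned on $j\le T+1/(3\beta)$.

For large $k$, this cutoff exceeds the mean of $Q_1$ by at least $1/(4\beta)=k^{\zeta/2}\sqrt T/4$. The Poisson tail bound shows that the conditioning removes mass $\exp(-\Omega(k^{\zeta/2}))$. Since $e^{1/3}<2$, we have $Q_1'\le2Q_0$.

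Replace each one by a draw from $Q_1'$, and each zero by a draw from the probability distribution $2Q_0-Q_1'$. Both can be sampled in polynomial time with negligible error. A uniform bit becomes a draw from $Q_0$. In the planted case, up to total variation $o(1)$, the counts are therefore conditionally independent with laws $\mathrm{Poisson}(T(1+\beta A_{ya}))$. We analyze these ideal counts.

*From counts to examples.* List each example $(e_a,y)$ as many times as its count, shuffle, and keep the first $n$. Report that no block is planted if there are too few. The total is Poisson with mean at least $2n$, so this has probability $o(1)$. Up to that event, we obtain $n$ independent examples from
$$D(e_a,y)\propto1+\beta A_{ya}.$$
This is a softmax model with $W^*=\log(1+\beta)A$. Its squared row norms are at most $\beta^2K'=o(1)$, by (12) and $\Gamma\le\sqrt k$. It has at most $r+1$ distinct rows, so
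$$\Gamma(W^*)\le\max\{1,(r+1)\beta^2K'/2\}\le\Gamma.$$
Thus $D\in\mathcal D(k,\Gamma)$ for large $k$.

*Decoding.* Run the learner, stopping it at its polynomial time bound. Put $\hat A_{ya}=\mathbf 1\{k\hat p(y|e_a)>1+\beta/4\}$.

Each block contains a given column independently with probability $K'/m=o(1)$. By Hoeffding's inequality, the event $\mathcal G$ that every column of $A$ has at most $k/10$ ones has probability $1-o(1)$. On $\mathcal G$, we have $kp(y|e_a)\le1$ when $A_{ya}=0$, and $kp(y|e_a)\ge1+\beta/2$ when $A_{ya}=1$.

Each $e_a$ has probability at least $1/(2m)$. Every wrong entry of $\hat A$ therefore adds at least $\beta^2/(200km)$ to the right side of (5). By the assumed error bound and (12),
$$\mathbb E\big[\mathbf 1_{\mathcal G}\cdot\#\{(y,a):\hat A_{ya}\ne A_{ya}\}\big]=O(k^{2\zeta-\delta}kK')=o(kK').$$

The blocks are exchangeable, and both $\mathcal G$ and the learner's input depend on them only through $A$. So the rows of the input's block account for at most a $1/r$ share of this expectation, which is $o(KK')$. By Markov's inequality, with probability $1-o(1)$ one of those rows has at most $K'/10$ wrong entries.

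*The test.* Let $\hat C_y=\{a:\hat A_{ya}=1\}$. Report a planted block if, for some $y$, we have $|\hat C_y|\ge K'/2$ and at least $K$ rows of the input have density at least $3/4$ on $\hat C_y$. This can be checked in polynomial time.

In the planted case, the row found above gives $|\hat C_y|\ge0.9K'$, and every planted row has density at least $9/11$ on $\hat C_y$. The test reports a block with probability $1-o(1)$.

In the uniform case, such a report requires a $K\times s$ submatrix of density at least $3/4$ with $s\ge K'/2$. Whatever the learner does, this has probability at most
$$\sum_{s\ge K'/2}M^Km^se^{-Ks/8}=o(1),$$
because $K$ and $K'$ grow as powers of $k$. This contradicts Assumption 3. ∎

**Remark.** The hardness persists for metrics of bounded doubling dimension. For $\gamma=0$, assign the distinct rows to points of a grid in $[0,1/2]^2$ with spacing $\Theta(r^{-1/2})$. Append these points as two coordinates on which $x$ vanishes. The examples are otherwise unchanged, and $\Gamma(W^*)=O(1)$. By (12), the row distances are within a factor $1+o(1)$ of planar distances.

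*Proof of Corollary 1.* Put $\gamma'=\min(\gamma,1/2)$ and $\Gamma'=k^{\gamma'}$.

(a) If $\gamma\ge1/2$, the second term of the claimed rate equals $(k/n)^{2/3}$. If $\gamma<1/2$ and $\gamma+\nu\ge9/4$, then $\Gamma^{1/5}(k/n)^{4/5}=O(\Gamma^{1/3}k^{1/2}n^{-2/3})$. In both cases Theorem 1 gives the upper bound.

Proposition 1(c) gives the first term of the lower bound. In both cases $\gamma'+\nu>3/2$. If $\gamma'+\nu<3$, Theorem 2 applied to $\mathcal D(k,\Gamma')\subseteq\mathcal D(k,\Gamma)$ gives the second term. If $\gamma'+\nu\ge3$, the second term is dominated by the first.

(b) The first statement follows from Proposition 1, since $k/n=O(\sqrt{\Gamma/n})$ exactly when $\nu\ge2-\gamma$.

In the range of (a), the second statement follows by comparing the two terms of the optimal rate. Outside that range, $\gamma<1/2$ and $\gamma+\nu<9/4$, so we must rule out the rate $k^{o(1)}\sqrt{\Gamma/n}$. Theorem 2 does so when $\gamma+\nu>3/2$, and Proposition 1(c) does so otherwise. ∎
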